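# Minimax estimation of a smooth variance function with correlated Gaussian errors: a dichotomy in the number of spectral edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an equispaced regression model whose mean and variance functions are unknown and have Hölder smoothness $\beta$. The errors are stationary and Gaussian, with a bounded spectral density that may have finitely many gaps and one-sided power-law zeros. A frequency is called an edge if the order of vanishing on its left exceeds the order on its right by more than one. We study the minimax rate, in probability, for the variance at an interior point. With at most one edge, the rate is the classical $n^{-\beta/(2\beta+1)}$ for every $\beta>0$. With two or more edges, it is $\sqrt{\log n/n}$ as soon as $\beta$ exceeds an explicit threshold, which is $3/2$ for ideal band-pass errors. The fast rate is attained by an asymptotically normal estimator that uses the positions and orders of two edges. For band-limited errors whose edges have a common order, a variant needs no knowledge of the spectrum.

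Key Words: corona theorem; heteroscedasticity; minimax rate; spectral gap; volatility

2020 AMS Subject Classification: 62G08, 62G20, 62M15

## 1 Introduction

Nonparametric estimators of a variance function usually smooth squared observations (Härdle and Tsybakov [10]), squared residuals (Fan and Yao [6]) or squared differences (Brown and Levine [4]). In a fixed design with independent errors, when the mean and the variance both have $\beta$ derivatives, the minimax rate is $n^{-\beta/(2\beta+1)}$; see [4] and Wang *et al.* [19].

Data collected over time usually have correlated errors. Vilar-Fernández and Francisco-Fernández [18] studied the first two estimators in a fixed design with stationary mixing errors. They found that dependence preserves the bias and the rate, and replaces $\mathrm{Var}(\varepsilon_0^2)$ by $d(\varepsilon)=\sum_k\mathrm{Cov}(\varepsilon_0^2,\varepsilon_k^2)$ in the asymptotic variance. For Gaussian errors, any correlation increases this constant. Related models are treated by Zhao and Li [21] and Kim and Zhu [13], and Opsomer *et al.* [16] review the corresponding problem for the mean.

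These results describe particular estimators. They do not say whether the classical rate remains the best possible one, or which feature of the correlation decides this. We address both questions in the model

$$Y_t=m(x_t)+s(x_t)\varepsilon_t,\qquad x_t=t/n,\quad 1\le t\le n, \tag{1}$$

where the target is $v=s^2$. The errors are centered, stationary and Gaussian, with covariances $c(k)=\int_{\mathbb T}e^{ik\lambda}f(\lambda)\,d\lambda$ and $c(0)=1$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. Thus $d(\varepsilon)=2\sum_kc(k)^2$.

We suppose that there is a finite nonempty set $\Lambda\subset\mathbb T$ such that, on each arc $(\lambda',\lambda'')$ between consecutive points of $\Lambda$,

$$f\equiv0\qquad\text{or}\qquad f(\lambda)\asymp(\lambda-\lambda')^{a^+(\lambda')}(\lambda''-\lambda)^{a^-(\lambda'')}, \tag{2}$$

with exponents in $[0,\infty)$. In the first case the arc is a *gap*, and both exponents are set to $\infty$. A point $\lambda\in\Lambda$ is an **edge** if

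$$a^+(\lambda)<\infty\qquad\text{and}\qquad a^-(\lambda)>a^+(\lambda)+1.$$

ARMA errors have no edge, ideal low-pass errors have one, and ideal band-pass errors have two.

With at most one edge, we prove that the classical rate cannot be improved, even when the errors are perfectly predictable from their past. With two edges and $\beta$ above an explicit threshold, the minimax rate is $\sqrt{\log n/n}$. This is the rate associated with analytic functions (Golubev *et al.* [9]), although $v$ has only finitely many derivatives. To our knowledge, neither statement was known for errors with an edge.

The mechanism is that each edge carries a random analytic function. One such function has zeros, and the product $s\varepsilon$ does not reveal where they are. Two of them are independent and have no common zero, and Carleson's corona theorem [5] makes this quantitative.

Several ideas come from signal processing. Imposing linear constraints on the reciprocal of an unknown gain is the basis of blind calibration (Balzano and Nowak [2], Bilen *et al.* [3]). The ambiguity caused by movable zeros appears in Logan [14], and the absence of common zeros is the identifiability condition of Xu *et al.* [20]. Gabrielaitis [7] recovers amplitudes under deterministic conditions on the carrier. These works do not give minimax rates for (1).

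Section 2 defines the estimators, Section 3 states the results and Section 4 gives examples. The proofs are in the Appendix.

## 2 The estimators

Let $\|\cdot\|_\beta$ be the Hölder norm on $\mathbb R$, which includes the supremum norm. For given $\beta,M>0$, put

$$\mathcal C=\{(m,s):\|m\|_\beta\le M,\ \|\log s\|_\beta\le M\}.$$

Let $K$ be an even real Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and write $R(K)=\int K^2$. Let $\hat m(x_t)$ be the average of the observations $Y_j$ with $|j-t|\le k_n$, where $k_n=n^{2b/(2b+1)}$ and $b=\min(\beta,1)$. Set $\hat r_t=\{Y_t-\hat m(x_t)\}^2$. The first estimator is a kernel version of the residual-based one in [6, 18]:

$$\hat v_n^D(x)=\frac1{nh}\sum_{t=1}^nK\Big(\frac{x_t-x}{h}\Big)\hat r_t,\qquad h=n^{-1/(2\beta+1)}.$$

The second estimator exploits two edges. The sequence $g(x_t)Y_t$ has almost no energy just to the left of an edge when $g=1/s$, and we choose a pilot function $g$ with the same property. Fix $M'\ge1$ so that the convex set $\mathcal G=\{g:\|g\|_\beta\le M',\ g\ge1/M'\}$ contains $1/s$ for all $(m,s)\in\mathcal C$. Define the taper

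$$\phi(y)=\Big(\frac{\sin(y-x)}{y-x}\Big)^D,\qquad D=\Big\lceil\frac{(\beta+2)\log n}{\log(1/\varrho)}\Big\rceil,$$

where $\varrho<1$ is the larger of $1/2$ and $\sup_{y\notin(0,1)}|\sin(y-x)/(y-x)|$. Let $U^g_t=\phi(x_t)g(x_t)Y_t$ for $1\le t\le n$, and $U_t^g=0$ otherwise. For an arc $J$, let $P_J$ be the orthogonal projection of $\ell^2(\mathbb Z)$ onto the frequencies in $J$.

Given edges $\lambda_1\neq\lambda_2$ and $\gamma\in(0,1)$, put $\kappa=n^{\gamma-1}$, $a_j^\pm=a^\pm(\lambda_j)$ and $J_j=[\lambda_j-\kappa,\lambda_j-8D/n]$. Let $\hat g$ be any measurable solution of the convex problem

$$\min_{g\in\mathcal G}\ \sum_{j=1}^2\kappa^{-(a_j^++1)/2}\,\|P_{J_j}U^g\|_\infty. \tag{3}$$

The pilot is used as a multiplicative correction, in the manner of Jones *et al.* [12]:

$$\hat v_n^E(x)=\sum_{t=1}^nW_t\,\frac{\hat g(x_t)^2}{\hat g(x)^2}\,\hat r_t,\qquad W_t=\frac{\phi(x_t)^4}{nh_n}K\Big(\frac{x_t-x}{h_n}\Big),\qquad h_n=\frac1{36D}. \tag{4}$$

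The bandwidth $h_n$ is of order $1/\log n$. We do not need $\hat g$ to be close to $1/s$. What matters is that $\hat gs$ turns out to be far smoother than $s$.

The third estimator does not use $f$. Put $\ell_n=(\log n)^{-1/2}$, $\mathbb T_n=\mathbb T\setminus(-\ell_n,\ell_n)$ and $\|w\|_\circ=\|w\|_\infty+n^{-1/2}\|w\|_2$. A *grid arc* is an arc in $\mathbb T_n$ with endpoints in $(2\pi/n)\mathbb Z$. It is *quiet for $g$* if

$$\|P_JU^g\|_\circ\le\eta_n:=n^{-\beta}e^{\sqrt{\log n}}.$$

Let $\mathcal J$ be the family of grid arcs of length at least $\ell_n$ that are quiet for some $g\in\mathcal G$. For $J\in\mathcal J$, obtain $J^-$ by removing $D$ grid steps from each end. Take as pilot any measurable choice of $\hat g\in\mathcal G$ for which all the $J^-$ are quiet, or $\hat g=1$ if there is none. Formula (4) with this pilot defines $\hat v_n^A(x)$.

## 3 Theoretical results

We use the following assumptions.

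**A1** The errors are centered, stationary and Gaussian with unit variance, and $f$ satisfies (2).

**A2** $(m,s)\in\mathcal C$, and $x\in(0,1)$ is fixed.

**A3** There are two edges $\lambda_1\ne\lambda_2$. With $a=\max_ja_j^+$ and $\Delta=\min_j(a_j^--a_j^+)\in(1,\infty]$,

$$\beta>\beta_0:=a+\frac32+\frac{(a+2)(2a+3)}{2(\Delta-1)}.$$

**A4** There is a finite union $B$ of at least two disjoint nondegenerate closed arcs such that $f=0$ off $B$ and $f(\lambda)\asymp\mathrm{dist}(\lambda,\partial B)^a$ on $B$. Moreover, $\beta>a+3/2$.

**Remark 3.1** Condition (2) holds whenever $f$ is real-analytic on each closed arc of a finite partition of $\mathbb T$. Different exponents on the two sides of a frequency were considered by Arteche and Robinson [1] for seasonal series. Assumption A4 implies A3 with $\Delta=\infty$.

We call $r_n$ a *lower rate* if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\tilde v}\ \sup_{(m,s)\in\mathcal C}\mathbb P\big(|\tilde v-v(x)|\ge c\,r_n\big)>0,$$

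where $\tilde v$ may depend on $f$. It is the *minimax rate* if, in addition, some estimator has error $O_P(r_n)$ uniformly over $\mathcal C$.

**Theorem 3.1** *Assume A1 and A2, with any $\beta>0$.*

*(i) $\hat v_n^D(x)-v(x)=O_P(n^{-\beta/(2\beta+1)})$ uniformly over $\mathcal C$.*

*(ii) If $f$ has at most one edge, then $n^{-\beta/(2\beta+1)}$ is a lower rate, even if it is known that $m=0$. Hence it is the minimax rate.*

**Theorem 3.2** *Assume A1–A3, and choose*

$$\frac{a+2}{2\beta-a-1}<\gamma<\frac{\Delta-1}{\Delta+2a+2}, \tag{5}$$

*where the right side is $1$ if $\Delta=\infty$. Then, uniformly over $\mathcal C$,*

$$\sqrt{nh_n}\,\Big(\frac{\hat v_n^E(x)}{v(x)}-1\Big)\xrightarrow{\mathcal L}N\big(0,\ d(\varepsilon)R(K)\big). \tag{6}$$

**Theorem 3.3** *Under A1 and A2, $\sqrt{\log n/n}$ is a lower rate for every $\beta>0$. Hence it is the minimax rate under A1–A3.*

**Theorem 3.4** *Under A1, A2 and A4, the limit (6) also holds for $\hat v_n^A(x)$, uniformly over $\mathcal C$.*

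**Remark 3.2** The interval (5) is nonempty because $\beta>\beta_0$. For every $f$ satisfying (2) and all sufficiently large $\beta$, the theorems therefore determine the minimax rate. Only two rates occur, and the number of edges decides between them.

**Remark 3.3** The variance in (6) has the form found in [18, Theorem 3.3]. The difference is that no bias term appears although $h_n\asymp1/\log n$.

**Remark 3.4** For a Gaussian sequence, strong mixing forces $f=|p|^2f_0$, where $p$ is a trigonometric polynomial and $f_0,1/f_0\in L^q$ for all $q<\infty$ (Helson and Sarason [11]). Such an $f$ has no edge. So, within A1, the classical rate is optimal under the mixing assumption of [18].

**Remark 3.5** Some smoothness is necessary for the fast rate. If $f$ is as in A4 but $\beta<a/2$, the minimax rate is the classical one; see the end of the Appendix. Apart from this case, we do not determine the rate for two edges and $\beta\le\beta_0$. We do not claim that $\beta_0$ or the constant in (6) is optimal. The fast rate also requires true edges: adding white noise of fixed variance to the errors removes them, and Theorem 3.1 then applies.

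## 4 Examples

**ARMA errors.** A rational spectral density has no edge. The classical rate is therefore minimax for all stationary Gaussian ARMA errors, including those with moving average unit roots of any multiplicity.

**High-pass and band-pass errors.** Let $f=1/\pi$ on $\{\pi/2\le|\lambda|\le\pi\}$ in the first case and on $\{\pi/4\le|\lambda|\le3\pi/4\}$ in the second, with $f=0$ elsewhere. Both spectra vanish near the origin, and both have $d(\varepsilon)=4$. In fact, the second process consists of two independent copies of the first, interleaved in time. Yet for $\beta=2$ the minimax rate is $n^{-2/5}$ in the first case and $\sqrt{\log n/n}$ in the second.

**Errors that are not perfectly predictable.** Let $f$ be proportional to $(\cos2\lambda)_+^2+\cos^42\lambda$. Since $\log f$ is integrable, the errors are a causal MA($\infty$) process. Moreover $c(k)=O(|k|^{-3})$, so the condition $\sum_{k\ge1}k|c(k)|<\infty$ of [18] holds. There are edges at $-\pi/4$ and $3\pi/4$, with $a=\Delta=2$. The minimax rate is $\sqrt{\log n/n}$ for $\beta>35/2$.

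## A Appendix: Proofs

Throughout, $n$ is large, and $c,C$ denote positive constants independent of $n$, of $(m,s)\in\mathcal C$ and of $g\in\mathcal G$. The abbreviation *whp* means "on an event that depends only on the errors and whose probability tends to one". We write $X\preceq b$ if $X\le b(\log n)^C$ whp.

Let $\varepsilon_t=\int e^{it\lambda}dZ(\lambda)$. The covariance matrix $\Sigma$ of the errors has bounded norm, because $f$ is bounded. A function $u$ is identified with the sequence $(u(x_t))_{t\in\mathbb Z}$. If the function has spectrum in $[-\rho,\rho]$, the sequence has spectrum in $[-\rho/n,\rho/n]$. The taper $\phi$ has spectrum in $[-D,D]$.

We use four elementary facts.

**(F1)** If $\|u\|_\beta\le C$ and $\rho\ge1$, convolution with a dilate of $K$ gives a real function $u^{[\rho]}$ with spectrum in $[-\rho,\rho]$ and $\|u-u^{[\rho]}\|_\infty\le C\rho^{-\beta}$.

**(F2)** If $\psi$ is bounded with spectrum in $[-1/h,1/h]$ and $nh\ge1$, Poisson summation gives $(nh)^{-1}\sum_{t\in\mathbb Z}K((x_t-x)/h)\psi(x_t)=\psi(x)$.

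**(F3)** $\|P_Jw\|_\circ\le C\log n\,\|w\|_\circ$ for every arc $J$, since the kernel of $P_J$ is $O(1/(1+|t|))$.

**(F4)** If $\epsilon$ is a centered stationary Gaussian sequence with variance $\sigma^2$, then $\|\phi\epsilon\|_\circ\preceq\sigma$.

The sum of $\phi(x_t)^2$ over $t\notin[1,n]$ is $O(n^{-2\beta-3})$, and $\phi\,(gm)^{[n\ell_n/2]}$ has no spectrum in $\mathbb T_n$. By (F1) and (F3), simultaneously for all $g\in\mathcal G$ and all arcs $J\subset\mathbb T_n$,

$$\|P_J(U^g-\phi gs\varepsilon)\|_\circ\preceq n^{-\beta}. \tag{7}$$

### A.1 The residuals

**Proposition A.1** *Write $\hat r_t-v(x_t)=v(x_t)(\varepsilon_t^2-1)+R_t$. For deterministic weights $w$,*

$$\mathrm{Var}\Big(\sum_tw_tv(x_t)\varepsilon_t^2\Big)\le C\|w\|_2^2,\qquad \mathbb E\Big|\sum_tw_tR_t\Big|\le C\Big(\frac{\|w\|_2}{\sqrt{k_n}}+\frac{\|w\|_1\log n}{k_n}\Big).$$

**Proof.** The first bound follows from $\|\Sigma\|\le C$. For the second, put

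$$\delta_t=\hat m(x_t)-m(x_t)=B_t+\sum_jA_{tj}\varepsilon_j,$$

so that $R_t=\delta_t^2-2s(x_t)\varepsilon_t\delta_t$. We have $B_t^2+\sum_jA_{tj}^2\le C/k_n$. Hence $\mathbb E\delta_t^2\le C/k_n$. The sum $\sum w_ts(x_t)\varepsilon_t\delta_t$ is a linear plus a quadratic Gaussian form, with variance at most $C\|w\|_2^2/k_n$.

To bound its mean, replace $s(x_j)$ by $s(x_t)$ in $A_{tj}$. This changes row $t$ by $O(1/k_n)$ in $\ell^2$. The new row is constant on an interval, so its Fourier transform has $L^1$ norm $O(k_n^{-1}\log n)$. Thus $|\mathbb E\varepsilon_t\delta_t|\le Ck_n^{-1}\log n$. ■

**Proof of Theorem 3.1(i).** By (F1), (F2) and the decay of $K$, the kernel average of $v$ equals $v(x)+O(h^\beta)$. By Proposition A.1, the remaining terms are $O_P((nh)^{-1/2}+k_n^{-1}\log n)$. ■

### A.2 Two edges

Assume A1–A3 and put $N=n\kappa=n^\gamma$. Define

$$F_j(z)=\kappa^{-(a_j^++1)/2}\int_{\lambda_j}^{\lambda_j+\kappa}e^{inz(\lambda-\lambda_j)}\,dZ(\lambda),\qquad j=1,2,$$

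and $\Omega=\{z:|z-x|<3,\ \mathrm{Im}\,z>-1/N\}$. Since $f$ is even, the mirror image of an edge is not an edge. The four points $\pm\lambda_1,\pm\lambda_2$ are therefore distinct, and $F_1,F_2$ are independent circular complex Gaussian entire functions.

We use the corona theorem in the following form (Carleson [5]; for the bound, due to Uchiyama and Tolokonnikov, see Treil and Wick [17]). *If $F_1,F_2$ are analytic on a disc and $\delta^2\le|F_1|^2+|F_2|^2\le1$ with $\delta\le1/2$, then there are analytic $G_1,G_2$ with $G_1F_1+G_2F_2=1$ and $|G_j|\le C\delta^{-2}\log(1/\delta)$.* By conformal mapping, the same holds on the convex domain $\Omega$.

**Proposition A.2** *Whp there are analytic $G_1,G_2$ on $\Omega$ with $G_1F_1+G_2F_2=1$ and $\sup_\Omega|G_j|\preceq N^{a+1}$.*

**Proof.** Put $\rho(z)=\mathrm{Im}\,z+2/N$. When $\rho(z)\ge1/(2N)$,

$$\sigma_j(z)^2:=\mathbb E|F_j(z)|^2\asymp(N\rho(z))^{-(a_j^++1)}.$$

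Cover $\Omega$ by $O(N)$ discs with centers $z_0\in\Omega$ and radii $\rho(z_0)/4$. On each disc, $|F_j|+\rho|F_j'|$ is at most $C$ times the root mean square of $F_j$ on the doubled disc. That root mean square has Gaussian tails at scale $\sigma_j(z_0)$. Hence whp

$$|F_j(z)|+\rho(z)|F_j'(z)|\le\sigma_j(z)\log n\qquad\text{on }\Omega. \tag{8}$$

Divide $\Omega$ into $O(\log n)$ layers $\{\rho\le\rho(z)<2\rho\}$, with $\rho=2^k/N$. In one layer, set $\epsilon=\sqrt\rho/\log^2n$ and take a net of mesh $\epsilon\rho/\log n$ with $O(\log^2n/(\epsilon^2\rho))$ points.

Suppose that (8) holds and that $|F_j|\le\epsilon\sigma_j$ for both $j$ at some point of the layer. Then $|F_j|\le C\epsilon\sigma_j$ for both $j$ at some net point. By independence, this has probability $O(\epsilon^4)$ at each net point, and hence $O(\log^{-2}n)$ for the layer. Summing over the layers, whp

$$\max_j|F_j(z)|\ge c\sqrt{\rho(z)}\,(N\rho(z))^{-(a+1)/2}\log^{-2}n\ge cN^{-(a+1)/2}\log^{-2}n\qquad\text{on }\Omega.$$

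Since $|F_j|\le C\log n$ by (8), the corona theorem gives the result. ■

The next proposition shows that a multiplier which moves little energy across both edges is almost band-limited.

**Proposition A.3** *Whp, for every real $u$ with $\|u\|_\beta\le C$ there is a real $\psi$ with spectrum in $[-18D,18D]$ such that, uniformly in $u$,*

$$\|\phi^2u-\psi\|_\infty\preceq\frac1n+N^{a+1}\sum_{j=1}^2\kappa^{-(a_j^++1)/2}\Big(\|P_{J_j}(\phi u\varepsilon)\|_\infty+N^{-\beta}+\kappa^{(a_j^-+1)/2}\Big),$$

*where $\kappa^\infty=0$.*

**Proof.** Let $w=\phi\,u^{[N/2]}$, which has spectrum in $[-N,N]$. The function $wF_j$ has spectrum in $[-N,2N]$, and $\|wF_j\|_{L^2(\mathbb R)}\le C\|\phi F_j\|_{L^2(\mathbb R)}\preceq1$. Split it as $wF_j=e_j+H_j$, with spectra in $[-N,-8D]$ and $[-8D,2N]$ respectively. By the Cauchy–Schwarz inequality,

$$|H_j(z)|\preceq\sqrt N\,e^{8D\,\mathrm{Im}\,z}\qquad\text{for }\mathrm{Im}\,z\ge0. \tag{9}$$

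Let $\varepsilon^{j}$ be the spectral component of $\varepsilon$ on $[\lambda_j-2\kappa,\lambda_j]$. Its variance is $O(\kappa^{a_j^-+1})$. Only frequencies of $\varepsilon$ in $[\lambda_j-2\kappa,\lambda_j+\kappa]$ contribute to $P_{J_j}(w\varepsilon)$, so

$$P_{J_j}(w\varepsilon)_t=P_{J_j}(w\varepsilon^j)_t+\kappa^{(a_j^++1)/2}e^{i\lambda_jt}e_j(x_t).$$

Bernstein's inequality gives $\|e_j\|_\infty\le2\sup_t|e_j(x_t)|$. With (F1), (F3) and (F4), we obtain

$$\|e_j\|_\infty\preceq\kappa^{-(a_j^++1)/2}\Big(\|P_{J_j}(\phi u\varepsilon)\|_\infty+N^{-\beta}+\kappa^{(a_j^-+1)/2}\Big). \tag{10}$$

Put $I=[x-2,x+2]$ and $\Psi=\phi\,(G_1H_1+G_2H_2)$, which is analytic on $\Omega$. On $I$, the identity $G_1F_1+G_2F_2=1$ gives $\phi w=\Psi+\phi\,(G_1e_1+G_2e_2)$. Outside $I$ we have $|\phi w|\le C2^{-D}$. Therefore

$$\|\phi w-\Psi1_I\|_\infty\preceq N^{a+1}(\|e_1\|_\infty+\|e_2\|_\infty)+2^{-D}. \tag{11}$$

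On the upper semicircle $|z-x|=2$ we have $|\phi(z)|\le2^{-D}e^{D\,\mathrm{Im}\,z}$. Moving the contour from $I$ to this semicircle and using (9),

$$\sup_{\xi\ge9D}\Big|\int_I\Psi(y)e^{i\xi y}\,dy\Big|\preceq2^{-D}N^{a+3/2}\le n^{-2}, \tag{12}$$

because $2^{-D}\le n^{-\beta-2}$ and $\beta>a+3/2$.

Let $Q$ be the trapezoidal Fourier multiplier that equals $1$ on $[-2N,-18D]$ and vanishes outside $[-4N,-9D]$. Its kernel has $L^1$ norm $O(\log n)$. By (11) and (12),

$$\|Q(\phi w)\|_\infty\preceq N^{a+1}(\|e_1\|_\infty+\|e_2\|_\infty)+n^{-1}.$$

The function $\phi w$ is real and has spectrum in $[-2N,2N]$. Hence $\psi=\phi w-2\,\mathrm{Re}\,Q(\phi w)$ has spectrum in $[-18D,18D]$. The result follows from (10) and $\|\phi^2u-\phi w\|_\infty\le CN^{-\beta}$. ■

**Proof of Theorem 3.2.** Since $P_{J_j}(\phi\varepsilon)=P_{J_j}(\phi\varepsilon^j)$, (7), (F3) and (F4) show that the criterion (3) at $g=1/s$ is $\preceq\kappa^{\Delta/2}+\kappa^{-(a+1)/2}n^{-\beta}$. The same bound holds at the minimizer $\hat g$. Apply (7) and Proposition A.3 to $u=\hat gs$. This gives $\psi$ with

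$$\|\phi^2\hat gs-\psi\|_\infty\preceq n^{-1}+N^{a+1}\big(\kappa^{\Delta/2}+\kappa^{-(a+1)/2}N^{-\beta}\big). \tag{13}$$

By (5), the right side is $O(n^{-1/2-c})$.

The function $\psi^2$ has spectrum in $[-1/h_n,1/h_n]$, and $\phi(x)=1$. Put $\omega(y)=\hat g(y)^2/\hat g(x)^2$. Applying (F2) to $\psi^2$ yields

$$\sum_{t=1}^nW_t\,\omega(x_t)v(x_t)=v(x)+o_P(n^{-1/2}).$$

Next let $X_t=\hat r_t-v(x_t)$, and let $T(y)$ be the set of $t$ for which $y$ lies between $x$ and $x_t$. Since $|\omega'|\le C$ and $\omega(x)=1$,

$$\Big|\sum_tW_t(\omega(x_t)-1)X_t\Big|\le C\int_0^1\Big|\sum_{t\in T(y)}W_tX_t\Big|\,dy.$$

The weights on the right are deterministic. By Proposition A.1 with $k_n=n^{2/3}$, the right side has expectation at most

$$C\Big(\sum_tW_t^2|x_t-x|\Big)^{1/2}+Cn^{-2/3}\log n=O(n^{-1/2}).$$

The same proposition gives $\sum_tW_tR_t=o_P(n^{-1/2})$. Thus

$$\hat v_n^E(x)-v(x)=\sum_tW_tv(x_t)(\varepsilon_t^2-1)+O_P(n^{-1/2}).$$

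Because $Dh_n^2\to0$, we have $\phi(x+h_ny)\to1$ for each $y$. By dominated convergence, the sum has variance asymptotic to $v(x)^2d(\varepsilon)R(K)/(nh_n)$. It is a combination of independent centered $\chi^2_1$ variables with coefficients $O(1/(nh_n))$, so Lyapunov's theorem applies. All these steps hold along any sequence in $\mathcal C$. ■

### A.3 Unknown band-limited spectrum

Assume A4 and put $r=2D/n$. Choose a set $\Gamma\subset B$ of $O(1/\ell_n)$ points that contains $\partial B$ and meets every arc of length $\ell_n/2$ in $B$.

**Proposition A.4** *Whp, for all $\lambda\in\Gamma$ and $g\in\mathcal G$,*

$$\|P_{[\lambda-2r,\lambda+2r]}(\phi gs\varepsilon)\|_2\ge cD^{-\beta/2}n^{-a/2}.$$

**Proof.** Fix $\lambda$. Put $V=\phi\varepsilon$, $u=gs$ and $\mathcal N_w(\rho)=\|P_{[\lambda-\rho,\lambda+\rho]}w\|_2$, the arc being all of $\mathbb T$ if $\rho\ge\pi$. Expand $u$ as $u^{[n\rho]}+\sum_{j\ge1}(u^{[2^jn\rho]}-u^{[2^{j-1}n\rho]})$. For $\rho\ge r$, (F1) gives

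$$\mathcal N_{uw}(\rho)\le C\mathcal N_w(2\rho)+C\sum_{j\ge1}(2^jn\rho)^{-\beta}\mathcal N_w(2^{j+1}\rho).$$

The same inequality holds with $1/u$ in place of $u$. Apply it first to $V=(1/u)\,uV$ with $\rho=r$, and then to each term of the resulting series. We obtain

$$\mathcal N_V(r)\le C\mathcal N_{uV}(2r)+CD^{-\beta}S,\qquad S=\sum_{l\ge1}l\,2^{-l\beta}\mathcal N_V(2^{l+2}r), \tag{14}$$

where $S$ does not depend on $u$.

Let $\sigma^2=\|\phi\|_2^2\,r\,(r+\mathrm{dist}(\lambda,\partial B))^a$, so that $\sigma^2\ge cn^{-a}$. The Fourier transform of $V$ satisfies $\mathbb E|\hat V(\nu)|^2=\int|\hat\phi(\nu-\mu)|^2f(\mu)\,d\mu$, and $\hat\phi$ is supported in $[-r/2,r/2]$. Hence $\mathbb E\mathcal N_V(2^lr)^2\le C2^{l(a+1)}\sigma^2$, and $\mathbb ES\le C\sigma$.

Now consider the interval of $\nu$ with $3r/4\le|\nu-\lambda|\le r$, on the side of $\lambda$ that leads into $B$ and away from the nearest endpoint. There $\mathbb E|\hat V(\nu)|^2\ge c\sigma^2/r$. If $\mathcal N_V(r)\le\epsilon\sigma$, then $|\hat V|^2\le C\epsilon^2\sigma^2/r$ on half of this interval. By the Gaussian small-ball bound and Markov's inequality, this has probability $O(\epsilon)$.

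Take $\epsilon=D^{-\beta/2}$. By (14), $\inf_g\mathcal N_{uV}(2r)\ge c\epsilon\sigma$ except with probability $O(D^{-\beta/2})$. Since $\beta>1$, the union bound over $\Gamma$ tends to zero. ■

**Proof of Theorem 3.4.** If $J\in\mathcal J$, then (7) gives $\|P_J(\phi gs\varepsilon)\|_2\le2\sqrt n\,\eta_n$ for some $g$. This is smaller than the bound in Proposition A.4. So $J$ contains no arc $[\lambda-2r,\lambda+2r]$ with $\lambda\in\Gamma$.

After removing length $2r$ from each end of $J$, what remains misses $\Gamma$ and is longer than $\ell_n/2$. It is therefore disjoint from $B$. Hence $J^-$ is at distance more than $D/n$ from $B$, and $P_{J^-}(\phi\varepsilon)=0$. By (7), every $J^-$ is quiet for $1/s$, so a feasible pilot exists whp.

Conversely, let $\lambda_1,\lambda_2$ be edges and let $\kappa_0>0$ be small and fixed. By (7), the largest grid arc in $[\lambda_j-\kappa_0,\lambda_j-D/n]$ is quiet for $1/s$, so it belongs to $\mathcal J$. Fix any $\gamma$ satisfying (5). The trimmed arc contains $J_j$, because $D+2\pi(D+1)\le8D$. By (F3),

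$$\|P_{J_j}U^{\hat g}\|_\infty\le C\eta_n\log n\le N^{-\beta}.$$

Now (7) and Proposition A.3 give (13), and the proof of Theorem 3.2 applies unchanged. ■

### A.4 The lower bound with at most one edge

We construct a vector field that changes both $s$ and $\varepsilon$ but leaves every product $s(x_t)\varepsilon_t$ fixed. We then integrate by parts, as in the van Trees inequality (Gill and Levit [8]). The direction in which $s$ moves depends on the realized errors.

**Proof of Theorem 3.1(ii).** Take $m=0$, $L=n^{2\beta/(2\beta+1)}$ and $t_0=\lfloor nx\rfloor$. By stationarity we may write $\varepsilon_t=\int e^{i(t-t_0)\lambda}dZ(\lambda)$. The notation $\lambda_j,F_j$ is redefined in this proof.

Merge adjacent gaps. Let $\lambda_1$ be the edge if there is one, and any point of $\Lambda$ otherwise. The right end of a gap is an edge, so there is at most one gap, and it ends at $\lambda_1$. The support of $f$ is thus an interval $[\lambda_1,\lambda_{p+1}]$ of length at most $2\pi$, divided by points $\lambda_1<\dots<\lambda_{p+1}$ into arcs on which $f>0$. With $a_j^\pm=a^\pm(\lambda_j)$,

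$$a_j^-\le a_j^++1\qquad(2\le j\le p). \tag{15}$$

Let $\mathcal H$ be the real Hilbert space of square-integrable functions $V$ on the support of $f$ with $V(-\lambda)=\overline{V(\lambda)}$ on $\mathbb T$. For an orthonormal basis $(b_k)$ of $\mathcal H$, we can realize

$$\int\varphi\,dZ=\sum_k\xi_k\int\varphi\sqrt f\,b_k\,d\lambda$$

with independent standard normal $\xi_k$. The derivative of $\int\varphi\,dZ$ in the direction $V\in\mathcal H$ is $\int\varphi\sqrt f\,V\,d\lambda$.

*Step 1: random poles.* On $\mathbb D=\{|\zeta-i|<1/2\}$ define

$$F_j(\zeta)=L^{(a_j^++1)/2}\int_{\lambda_j}^{\lambda_{p+1}}e^{i\zeta L(\mu-\lambda_j)}\,dZ(\mu),\qquad1\le j\le p.$$

Regard $\mathbf F=(F_1,\dots,F_p)$ as an element of the Hilbert space of square-integrable analytic maps $\mathbb D\to\mathbb C^p$. Then $\mathbb E\|\mathbf F\|^2\le C$.

Fix an integer $l_0$ larger than all the finite exponents, and put $k_0=l_0(p-1)+1$. Consider the following equations for $(\zeta_k,c_k)$, $1\le k\le k_0$:

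$$F_1(\zeta_k)=0,\qquad\sum_kc_k\zeta_k^lF_j(\zeta_k)=0\quad(2\le j\le p,\ 0\le l<l_0),\qquad\sum_k\frac{c_k}{\zeta_k}=-i. \tag{16}$$

Choose distinct points $\zeta_k^0$ with $|\zeta_k^0-i|<1/8$. The functions $e^{i\zeta_k^0y}$ and $ye^{i\zeta_k^0y}$ are linearly independent on $[1,2]$. So there are bounded $q_j$, supported in $[1,2]$, such that $F_j^0(\zeta)=\int e^{i\zeta y}q_j(y)\,dy$ satisfies

$$F_1^0(\zeta_k^0)=0,\qquad(F_1^0)'(\zeta_k^0)=1,\qquad F_j^0(\zeta_k^0)=(\zeta_k^0)^{l_0(j-2)}\quad(j\ge2).$$

At $\mathbf F^0$, the linear system for $(c_k)$ has the rows $((\zeta_k^0)^l)_k$ for $-1\le l\le k_0-2$, and is invertible. By the implicit function theorem, (16) has a $C^1$ solution on a ball of some radius $3\rho$ around $\mathbf F^0$. The solution and its derivative are bounded there, and $|\zeta_k-i|\le1/8$.

We evaluate this solution at $\mathbf F/T$, for a large constant $T$. By homogeneity, it also solves (16) for $\mathbf F$. Let $\chi\in[0,1]$ be a smooth function of $\|\mathbf F/T-\mathbf F^0\|$ that equals $1$ below $\rho$ and $0$ above $2\rho$. We claim that

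$$\mathbb P(\chi=1)\ge p_0>0\qquad\text{for all large }n. \tag{17}$$

Define $V_0\in\mathcal H$ to be $L^{(1-a_j^+)/2}f(\mu)^{-1/2}q_j(L(\mu-\lambda_j))$ on each arc $\lambda_j+[1/L,2/L]$. Extend it by conjugate symmetry to the mirror arcs, and by zero elsewhere. These arcs are disjoint, and $\|V_0\|\asymp1$. The derivative of $\mathbf F$ in the direction $V_0$ is $\mathbf F^0+o(1)$, since the contribution to $F_j$ from arcs other than its own is exponentially small.

Taking $b_1=V_0/\|V_0\|$ gives $\mathbf F=\xi_1(\mathbf F^0+o(1))/\|V_0\|+\mathbf F^\perp$, where $\mathbf F^\perp$ is independent of $\xi_1$ and $\mathbb E\|\mathbf F^\perp\|^2\le C$. For $T$ large, the event $\{|\xi_1/\|V_0\|-T|\le1,\ \|\mathbf F^\perp\|^2\le2C\}$ implies $\chi=1$. This proves (17).

*Step 2: moving the errors.* For $\zeta\in\mathbb D$ and $\lambda\in[\lambda_1,\lambda_{p+1}]$, put

$$A(\zeta)(\lambda)=\frac{iL}{\sqrt{f(\lambda)}}\Bigg\{\int_\lambda^{\lambda_{p+1}}e^{i\zeta L(\mu-\lambda)}dZ(\mu)-\sum_{j=1}^p1_{\{|\lambda-\lambda_j|\le1/L\}}\frac{F_j(\zeta)}{L^{(a_j^++1)/2}}\sum_{l<l_0}\frac{(i\zeta L(\lambda_j-\lambda))^l}{l!}\Bigg\}.$$

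We show that, uniformly in $\zeta$,

$$\mathbb E\|A(\zeta)\|_{L^2}^2\le CL. \tag{18}$$

First let $|\lambda-\lambda_j|\le1/L$ for some $j\le p$. Split the integral at $\lambda_j$. The part between $\lambda$ and $\lambda_j$ has second moment at most $Cf(\lambda)/L$. The rest of the expression in braces is a Taylor remainder, with second moment at most $CL^{-a_j^+-1}|L(\lambda-\lambda_j)|^{2l_0}$. After multiplying by $L^2/f(\lambda)$ and integrating, each side of $\lambda_j$ contributes $O(1+L^{a_j^\pm-a_j^+})$. This is $O(L)$ by (15), since only the right side occurs for $j=1$.

Now let $\lambda\in(\lambda_j,\lambda_{j+1})$ be any other point, and note that $|e^{i\zeta L(\mu-\lambda)}|^2\le e^{-L(\mu-\lambda)}$ for $\mu\ge\lambda$. For $\mu\in(\lambda,\lambda_{j+1})$ we have $f(\mu)\le Cf(\lambda)(1+L(\mu-\lambda))^{a_j^+}$. This part of the integral has second moment at most $Cf(\lambda)/L$, and contributes $O(L)$. If $j<p$, then $\lambda_{j+1}-\lambda>1/L$, and the part with $\mu>\lambda_{j+1}$ has second moment at most $Ce^{-L(\lambda_{j+1}-\lambda)}L^{-a_{j+1}^+-1}$. It contributes $O(L^{a_{j+1}^--a_{j+1}^+})=O(L)$. This proves (18).

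With $\tau=t-t_0$, the stochastic Fubini theorem gives

$$\int_{\lambda_1}^{\lambda_{p+1}}e^{i\tau\lambda}\,iL\int_\lambda^{\lambda_{p+1}}e^{i\zeta L(\mu-\lambda)}dZ(\mu)\,d\lambda=\frac{\varepsilon_t-e^{i\tau\lambda_1}L^{-(a_1^++1)/2}F_1(\zeta)}{\tau/L-\zeta}.$$

By continuity, this holds almost surely for all $\zeta\in\mathbb D$ at once. On $\{\chi>0\}$, put $A^*=\sum_kc_kA(\zeta_k)$ and $R(y)=\sum_kc_k/(y-\zeta_k)$. By (16), the Taylor terms cancel in $A^*$, and so

$$\int e^{i\tau\lambda}\sqrt f\,A^*\,d\lambda=\varepsilon_tR(\tau/L),\qquad R(0)=i.$$

Define $V\in\mathcal H$ by $V(\lambda)=\chi\,\{A^*(\lambda)-\overline{A^*(-\lambda)}\}/(2i)$. The derivative of $\varepsilon_t$ in the direction $V$ is then

$$\partial_V\varepsilon_t=\chi\,\varepsilon_t\,\mathrm{Im}\,R(\tau/L). \tag{19}$$

*Step 3: moving the scale.* Let $\theta_0,\theta_1,\dots$ have independent standard normal real and imaginary parts, independent of the errors. With $\delta=c_0L^{-1/2}$, take the prior

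$$\log s(y)=\delta\,\mathrm{Im}\sum_{l\ge0}2^{-l}\theta_l\Big(\frac{ny-t_0}{L}-i\Big)^{-l-1}.$$

Since $\delta(n/L)^\beta=c_0$, we have $\|\log s\|_\beta\le Cc_0\sum_l2^{-l}(l+1)^{\lceil\beta\rceil}|\theta_l|$. Fix $c_0$ so small that $(0,s)\in\mathcal C$ with probability at least $1-p_0/4$.

Move $\theta$ in the direction

$$\dot\theta_l=-\chi\,\delta^{-1}2^l\sum_kc_k(\zeta_k-i)^l.$$

Because $(y-\zeta)^{-1}=\sum_l(\zeta-i)^l(y-i)^{-l-1}$, the derivative of $\log s(y)$ in this direction is $-\chi\,\mathrm{Im}\,R((ny-t_0)/L)$. Together with (19), the field $\mathbf V=(V,\dot\theta)$ satisfies, for large $n$,

$$\partial_{\mathbf V}Y_t=0\quad(1\le t\le n),\qquad-\partial_{\mathbf V}\log s(x)\ge\chi/2. \tag{20}$$

*Step 4: integration by parts.* Let $\nabla$ be the gradient with respect to the Gaussian coordinates $(\xi,\theta)$. Both $\mathbf F$ and $A(\zeta)$ are linear in $\xi$. Their gradients are therefore deterministic, with squared Hilbert–Schmidt norms $\mathbb E\|\mathbf F\|^2\le C$ and $\mathbb E\|A(\zeta)\|^2\le CL$. It follows that $\chi,c_k,\zeta_k$ have bounded gradients on $\{\chi>0\}$. Cauchy's formula and (18) give

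$$\mathbb E\sup_{|\zeta-i|\le1/8}\big(\|A(\zeta)\|^2+\|A'(\zeta)\|^2\big)\le CL.$$

Also, $\|\dot\theta\|+\|\nabla\dot\theta\|_{HS}\le C/\delta$. By the chain rule, $\mathbf V$ lies in the Gaussian Sobolev space $\mathbb D^{1,2}$, and

$$\mathbb E\|\mathbf V\|^2+\mathbb E\|\nabla\mathbf V\|_{HS}^2\le CL.$$

For such a field and $\Phi\in\mathbb D^{1,2}$, one has $\mathbb E\,\partial_{\mathbf V}\Phi=\mathbb E(\Phi\,\mathrm{div}\mathbf V)$, where the Gaussian divergence satisfies $\mathbb E(\mathrm{div}\mathbf V)^2\le\mathbb E\|\mathbf V\|^2+\mathbb E\|\nabla\mathbf V\|_{HS}^2$ (Nualart [15, Section 1.3.1]).

Let $\tilde\ell$ be a smooth compactly supported function on $\mathbb R^n$, and take $\Phi=\arctan\{(\tilde\ell(Y)-\log s(x))/\epsilon\}$. By (20),

$$\frac1{4\epsilon}\,\mathbb P\big(\chi=1,\ |\tilde\ell(Y)-\log s(x)|<\epsilon\big)\le\mathbb E\,\partial_{\mathbf V}\Phi\le C\sqrt L.$$

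By approximation in probability, the resulting bound extends to every measurable $\tilde\ell$.

Take $\epsilon=c_1L^{-1/2}$ with $c_1$ so small that this probability is at most $p_0/4$. By (17), with probability at least $p_0/2$ we have both $(0,s)\in\mathcal C$ and an error of at least $\epsilon$. Finally, $L^{-1/2}=n^{-\beta/(2\beta+1)}$, and $v(x)\in[e^{-2M},e^{2M}]$ on $\mathcal C$. The bound therefore transfers from $\log s(x)$ to $v(x)$. ■

### A.5 The logarithm is necessary

**Proof of Theorem 3.3.** As in [19], we randomize the mean. Put $\eta=n^{-\beta}/\log n$ and $m(y)=\eta\sum_{t=1}^n\xi_t\psi(ny-t)$. Here the $\xi_t$ are independent standard normal variables, independent of the errors, and $\psi$ is smooth and supported in $(-1/2,1/2)$, with $\psi(0)=1$. Then $\|m\|_\beta\to0$ in probability.

Let $L=n/(c_0\log n)$ and $\delta=c_1L^{-1/2}$. We compare $s_0=1$ with $s_1=1+\delta u$, where

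$$u(y)=\Big(\frac{\sin z}{z}\Big)^2,\qquad z=\frac{n(y-x)}{2L}.$$

Then $\|\log s_1\|_\beta\to0$, and the two values of $v(x)$ differ by at least $2\delta$.

With $\mathsf U=\mathrm{diag}(u(x_t))$, the two laws of $Y$ are centered Gaussian with covariances

$$S_0=\Sigma+\eta^2I,\qquad S_1=(I+\delta\mathsf U)\Sigma(I+\delta\mathsf U)+\eta^2I.$$

Put $X=S_0^{-1/2}\mathsf U\Sigma^{1/2}$. Since $\|S_0^{-1/2}\Sigma^{1/2}\|\le1$,

$$\|S_0^{-1/2}(S_1-S_0)S_0^{-1/2}\|_{HS}\le2\delta\|X\|_{HS}+\delta^2\|X\|_{HS}^2.$$

It suffices to prove that $\|X\|_{HS}^2\le CL$. For small $c_1$, the total variation distance between the two laws is then at most $1/2$, and the two-point argument gives the theorem.

Write $\mathbf e_\mu=(e^{it\mu})_{t=1}^n$ and $\|w\|_*^2=w^*S_0^{-1}w$. Then

$$\|X\|_{HS}^2=\int f(\mu)\,\|\mathsf U\mathbf e_\mu\|_*^2\,d\mu. \tag{21}$$

By duality and the Cauchy–Schwarz inequality,

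$$\|w\|_*\le\frac{\|w\|_2}{\eta},\qquad\Big\|\int\mathbf e_\lambda\,k(\lambda)\,d\lambda\Big\|_*^2\le\int\frac{|k|^2}{f}. \tag{22}$$

We have $\mathsf U\mathbf e_\mu=\int\mathbf e_\lambda k(\lambda)\,d\lambda$, where $|k|$ is a probability density on $\mu+[-1/L,1/L]$ bounded by $L$. If $f(\mu)>0$ and $\mathrm{dist}(\mu,\Lambda)\ge2/L$, then $f\asymp f(\mu)$ on that interval. By (22), such $\mu$ contribute $O(L)$ to (21).

Now take $\lambda_0\in\Lambda$ with $a=\min(a^+(\lambda_0),a^-(\lambda_0))<\infty$. By symmetry, suppose that $a=a^+(\lambda_0)$. The $2/L$-neighborhood of $\lambda_0$ has $f$-mass $O(L^{-a-1})$. We will show that

$$\|\mathbf e_\lambda\|_*^2\le Cn^{a+5/4}\qquad\text{for }|\lambda-\lambda_0|\le3/L. \tag{23}$$

This neighborhood then contributes $O(n^{1/4}\log^{a+1}n)=o(L)$ to (21), which completes the proof.

To prove (23), write $\lambda=\lambda_0+\xi/n$ with $|\xi|\le j:=3c_0\log n$. Fix $q$ with $\log(1/(2q))=20(\beta+1)$, and put $l_1=\lfloor(\log n)/20\rfloor$. Choose $c_0$ so small that $P=(2j+2)/q$ satisfies $2^P\le Cn^{1/20}$.

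For $\sigma\in[j+1,j+2]$, let $\pi_\sigma=(\sigma-\xi)/q\in(0,P]$. For $y\in[0,1]$, the binomial series gives

$$e^{i\xi y}=e^{i\sigma y}\sum_{l\ge0}\binom{\pi_\sigma+l-1}{l}(1-e^{iqy})^l,\qquad0\le\binom{\pi_\sigma+l-1}{l}\le2^{P+l}.$$

The terms with $l>l_1$ sum to at most $2^P(2q)^{l_1}\le Cn^{-\beta-3/4}$ in modulus. Expand the other terms in powers of $e^{iqy}$ and average over $\sigma$. Uniformly on $[0,1]$, we get

$$e^{i\xi y}=\int e^{i\sigma y}k(\sigma)\,d\sigma+O(n^{-\beta-3/4}),$$

where $k$ is supported in $[1,C\log n]$ and $\|k\|_{L^2}\le2^{P+1}4^{l_1}\le Cn^{1/8}$. On this support, $f(\lambda_0+\sigma/n)\ge cn^{-a}$. Applying the two bounds in (22) to the two terms gives $\|\mathbf e_\lambda\|_*^2\le Cn^{a+1}\|k\|_{L^2}^2+C$, which is (23). ■

**Proof of the claim in Remark 3.5.** Repeat the last argument with $L=n^{2\beta/(2\beta+1)}$ and $\Lambda=\partial B$. For small $c_1$, $s_1$ is admissible. Near $\partial B$, use only $\|\mathsf U\mathbf e_\mu\|_*^2\le CL/\eta^2$. The contribution to (21) is $O(L^{-a}\eta^{-2})$, which is $O(L)$ when $\beta<a/2$. So $n^{-\beta/(2\beta+1)}$ is a lower rate, and Theorem 3.1(i) shows that it is attained. ■
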